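\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sm}{\boldsymbol{\sigma}}
\newcommand{\zh}{\hat{z}}

\title{\textbf{Improper Logistic Regression:\\ A Proof in Two Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{foster2018} proved that averaging softmax predictions with exponential
weights gives regret logarithmic in both the number of rounds and the norm of
the comparator. We give a self-contained proof of their theorem in under a
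page, for the same algorithm, with the same constants, and in the same
generality: any number of classes, weighted labels, any convex parameter set,
and smoothed predictions. The proof bounds a single integral from both sides.
The upper bound is one use of the AM--GM inequality, which handles the label
weights and the smoothing together. The lower bound is the classical step of
shrinking the parameter set toward the comparator. No derivatives, relative
entropies, or auxiliary lemmas are needed.

The same argument shows that smoothing absorbs Monte Carlo error, so that a
sampled version of the algorithm satisfies the identical regret bound with high
probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is the standard way to turn linear scores into class
probabilities, and its online version is a basic test case for fast rates.
Against $d$-dimensional predictors of norm at most $B$, Online Newton Step
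\citep{hazan2007} has regret $O(de^{B}\log n)$ after $n$ rounds.
\citet{hazan2014} showed that a learner who commits to a linear predictor in
each round cannot keep the logarithmic rate in $n$ with a polynomial dependence
on $B$. An \emph{improper} learner, who may predict with a mixture, can do much
better. The Bayesian analysis of \citet{kakade2005} gives regret
$O(d\log(Bn))$ for a Gaussian prior, and \citet{foster2018} obtained this rate
for the uniform prior on any bounded convex set. Their theorem allows weighted
multiclass labels and smoothed predictions, which they need for applications to
bandits and boosting.

This paper gives a simpler proof of that theorem. The original proof passes
through a Hessian computation, a mixability proposition, a gradient bound, a
volume argument, and a reduction from the smoothed algorithm to the unsmoothed
one. Later treatments recast the volume argument in terms of relative entropy,
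and take mixability and Lipschitz continuity as separate inputs
\citep{mayo2022,orabona}.

Our starting point is to divide each linear predictor's class probabilities by
the probabilities that the learner actually played. Up to the smoothing factor,
these ratios have posterior mean at most one, and the exponentiated regret is a
product of their powers. The AM--GM inequality therefore keeps the average
exponentiated regret below one. Of the five steps listed above, only the volume
argument remains as a separate step (Section~\ref{sec:main}). The ingredients
are classical, and we credit them after the proof. Our contribution is an
arrangement of them that makes the supporting lemmas unnecessary.

We also record two short consequences. The argument determines the worst-case
regret of the unsmoothed algorithm up to an additive term linear in the
dimension (Proposition~\ref{prop:lower}), and it applies unchanged when the
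posterior mean is estimated by sampling (Section~\ref{sec:sampling}).

\subsection{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
Write $[K]=\{1,\dots,K\}$. Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm
$\|\cdot\|_\star$, and constants $B,R,L>0$. Inputs $x\in\R^d$ satisfy
$\|x\|_\star\le R$, and labels are vectors $y\in\R_+^K$ with $\|y\|_1\le L$.
Ordinary class labels are the standard basis vectors, with $L=1$. The parameter
set $\cW\subseteq\R^{K\times d}$ is convex, and each row of each $W\in\cW$ has
norm at most $B$. Hence $\|Wx\|_\infty\le BR$.

Let $D\le dK$ be the dimension of the affine hull of $\cW$. The uniform
distribution on $\cW$ is normalized $D$-dimensional volume in this hull. We
assume $D\ge1$.\footnote{If $D=0$, read the first term on the right of
\eqref{eq:regret} as zero and let $\epsilon\to0$ in \eqref{eq:two}. The bound
\eqref{eq:regret} increases with $D$, so it also holds with the dimension of the
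linear span of $\cW$ in place of $D$.} The softmax map and the weighted logistic
loss are
\[
\sm(z)_k=\frac{e^{z_k}}{\sum_{j\in[K]}e^{z_j}},
\qquad
\ell(z,y)=-\sum_{k\in[K]}y_k\log\sm(z)_k .
\]

\paragraph{Online multiclass logistic regression.}
In round $t=1,\dots,n$ the learner sees $x_t$, announces scores
$\zh_t\in\R^K$, sees $y_t$, and pays $\ell(\zh_t,y_t)$. The data may be chosen
adaptively. The regret is
\[
\mathrm{Reg}_n=\sum_{t=1}^n\ell(\zh_t,y_t)
-\inf_{W\in\cW}\sum_{t=1}^n\ell(Wx_t,y_t).
\]

\paragraph{The AM--GM inequality.}
For $a_k>0$ and weights $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$,
\begin{equation}
\label{eq:amgm}
\prod_k a_k^{\alpha_k}\le 1+\sum_k\alpha_k(a_k-1).
\end{equation}
This is the usual weighted AM--GM inequality, with the leftover weight
$1-\sum_k\alpha_k$ placed on the number $1$.

\section{A Short Proof for Online Logistic Regression}
\label{sec:main}

Algorithm~\ref{alg:main} is the algorithm of \citet{foster2018}, a smoothed
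form of the Aggregating Algorithm of \citet{vovk1990}. Theorem~\ref{thm:main}
is their main result (Theorem~1 in the arXiv version).

\begin{algorithm}[h]
\caption{Exponential weights on $\cW$ with smoothing parameter $\mu\in[0,1/2]$}
\label{alg:main}
\begin{algorithmic}[1]
\State Let $P_1$ be uniform on $\cW$.
\For{$t=1,\dots,n$}
\State Given $x_t$, set
  $p_{t,k}=(1-\mu)\,\E_{W\sim P_t}[\sm(Wx_t)_k]+\mu/K$ and play
  $\zh_{t,k}=\log p_{t,k}$ for $k\in[K]$.
\State Given $y_t$, let $P_{t+1}$ have density on $\cW$ proportional to
  $\exp\big(-\frac1L\sum_{s\le t}\ell(Wx_s,y_s)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
On every data sequence, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\label{eq:regret}
\mathrm{Reg}_n\le 5LD\log\Big(\frac{BRn}{D}+e\Big)+2\mu\sum_{t=1}^n\|y_t\|_1 ,
\end{equation}
and $\|\zh_t\|_\infty\le\log(K/\mu)$ for all $t$.
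\end{theorem}

\begin{proof}
The vector $p_t$ is a positive probability vector with entries at least
$\mu/K$. This gives the bound on $\zh_t$, and also $\sm(\zh_t)=p_t$. Define
\[
\xi_{t,k}(W)=\frac{(1-\mu)\,\sm(Wx_t)_k}{p_{t,k}},
\qquad
M_t(W)=\prod_{s\le t}\prod_{k\in[K]}\xi_{s,k}(W)^{y_{s,k}/L},
\qquad M_0=1,
\]
so that
\begin{equation}
\label{eq:logM}
L\log M_t(W)=\sum_{s\le t}
\Big[\ell(\zh_s,y_s)-\ell(Wx_s,y_s)+\|y_s\|_1\log(1-\mu)\Big].
\end{equation}
Only the middle term depends on $W$. Thus $P_t$ has density
$M_{t-1}/\E_{P_1}[M_{t-1}]$ with respect to $P_1$. We bound $\E_{P_1}[M_n]$ from
both sides.

\emph{From above.} The definition of $p_t$ gives $\E_{P_t}[\xi_{t,k}]\le1$. By
\eqref{eq:amgm},
\begin{equation}
\label{eq:one}
\frac{\E_{P_1}[M_t]}{\E_{P_1}[M_{t-1}]}
=\E_{P_t}\Big[\prod_k\xi_{t,k}^{\,y_{t,k}/L}\Big]
\le1+\sum_k\frac{y_{t,k}}{L}\big(\E_{P_t}[\xi_{t,k}]-1\big)\le1 .
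\end{equation}
Hence $\E_{P_1}[M_n]\le1$.

\emph{From below.} Fix $U\in\cW$ and $\epsilon\in(0,1]$. The set
$S=U+\epsilon(\cW-U)$ lies in $\cW$ by convexity, and $P_1(S)=\epsilon^D$ by
scaling. For $W\in S$ we have $\|Wx_t-Ux_t\|_\infty\le2\epsilon BR$. Passing from
$U$ to $W$ therefore changes the numerator and the denominator of the softmax by
a factor of at most $e^{2\epsilon BR}$ each, and so
$\xi_{t,k}(W)\ge e^{-4\epsilon BR}\xi_{t,k}(U)$. The exponents in $M_n$ sum to
at most $n$. Keeping only the contribution of $S$, we get
\begin{equation}
\label{eq:two}
1\ge\E_{P_1}[M_n]\ge\epsilon^{D}e^{-4\epsilon BRn}M_n(U).
\end{equation}

Take $1/\epsilon=BRn/D+e$. Then $4\epsilon BRn\le4D\le4D\log(1/\epsilon)$, so
$\log M_n(U)\le5D\log(1/\epsilon)$ for every $U\in\cW$. By \eqref{eq:logM} and
$-\log(1-\mu)\le2\mu$, this proves \eqref{eq:regret}.
\end{proof}

The choice $\epsilon=D/(D+4BRn)$ in \eqref{eq:two} gives instead
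\begin{equation}
\label{eq:sharp}
\mathrm{Reg}_n\le LD\log\Big(1+\frac{4BRn}{D}\Big)+LD+2\mu\sum_{t=1}^n\|y_t\|_1 .
\end{equation}
A bound with leading constant one also appears inside the proof of
\citet{foster2018}. The next proposition, proved in Appendix~\ref{app:lower},
shows that little is lost in the two inequalities. When $\mu=0$ and $BRn\ge D$,
it matches \eqref{eq:sharp} to within an additive $4LD$.

\begin{proposition}[Lower bound for Algorithm~\ref{alg:main}]
\label{prop:lower}
Let $K=2$ and $\|\cdot\|=\|\cdot\|_\infty$, and let $n$ be a multiple of $d$.
For all $B,R,L>0$ there are a parameter set of dimension $D=d$ and a data
sequence on which Algorithm~\ref{alg:main} with $\mu=0$ has
$\mathrm{Reg}_n\ge LD\log\frac{BRn}{2D}$.
\end{proposition}

\paragraph{Relation to earlier proofs.}
The shrunken set $S$ is due to \citet{blum1999}. It is also used by
\citet{hazan2007} and \citet{foster2018}, and we keep it as it is. Viewing the
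Aggregating Algorithm as a way to stop the average exponentiated regret from
growing is the supermartingale perspective of \citet{chernov2010}.

The savings are in the other steps. \citet{foster2018} prove that
$p\mapsto\prod_kp_k^{y_k/L}$ is concave by computing its Hessian, deduce
mixability, analyze the unsmoothed algorithm, and then transfer the bound to the
smoothed one. After normalizing by $p_t$, we need only the tangent bound
\eqref{eq:amgm} for this function at the all-ones vector. That bound is linear,
so it can use the inequality $\E_{P_t}[\xi_{t,k}]\le1$ directly, and no
unsmoothed algorithm enters. Working with probabilities also replaces their
gradient and duality argument by a comparison of two fractions. Since $U$ is
arbitrary, the infimum in the regret need not be attained.

\citet{mayo2022} and \citet[Chapter~11]{orabona} apply a relative entropy regret
bound to the uniform distribution on $S$. To reach Theorem~\ref{thm:main} by
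that route, one needs the relative entropy bound itself, mixability of the
weighted loss, the Lipschitz estimate, and the smoothing reduction. Other short
arguments, such as the Gaussian calculation of \citet{kakade2005} and the
covering argument of \citet{wu2022}, concern different algorithms and unweighted
labels. For unweighted labels and $\mu=0$, \eqref{eq:one} reduces to the
familiar chain rule for Bayesian mixtures, and the existing proofs are already
close to ours. The simplification is greatest for the full statement.

\section{Application: Prediction from Samples}
\label{sec:sampling}

Implementing Algorithm~\ref{alg:main} requires estimating an expectation under
$P_t$. The proof of Theorem~\ref{thm:main} used the formula for $p_t$ only to
know that it is a positive probability vector with entries at least $\mu/K$ and
that
\begin{equation}
\label{eq:dominate}
p_{t,k}\ge(1-\mu)\,\E_{W\sim P_t}[\sm(Wx_t)_k]\qquad\text{for all }k\in[K].
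\end{equation}
The algorithm satisfies \eqref{eq:dominate} with $\mu/K$ to spare, and this slack
can pay for estimation error. \citet{wu2022} use smoothing in the same way to
absorb the error of a cover. The following proposition is proved in
Appendix~\ref{app:sampling}.

\begin{proposition}
\label{prop:sampling}
Let $\mu\in(0,1/2]$, $\delta\in(0,1)$, and $m\ge2K^2\mu^{-2}\log(nK/\delta)$.
Suppose that in each round the expectation in Algorithm~\ref{alg:main} is
replaced by an average over $m$ fresh independent samples from a distribution on
$\cW$ within total variation distance $\mu/(2K)$ of $P_t$. Then, with
probability at least $1-\delta$, both conclusions of Theorem~\ref{thm:main} hold
unchanged.
\end{proposition}

\paragraph{Comparison with prior analyses.}
\citet{foster2018} estimate each class probability to accuracy $\mu/(KLn)$ and
add a constant to the regret. Here accuracy $\mu/K$ is enough and nothing is
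added. For fixed $K$ and $\mu$ of order $1/n$, Proposition~\ref{prop:sampling}
asks for $O(n^2\log(n/\delta))$ samples per round. \citet{jezequel2021} and
\citet{digennaro2026}, who study other mixtures and bound the sampling error
separately from the smoothing, take order $n^3\log(n/\delta)$ samples per round.

\section{Discussion}
\label{sec:discussion}

The regret bound for improper logistic regression rests on two facts. The
exponentiated regret has average at most one, and any comparator is nearly
matched by an $\epsilon^D$ fraction of the parameter set. Label weights and
smoothing need no arguments of their own, and sampling error fits into the same
inequality. Our analysis does not reduce the cost of drawing each sample from
$P_t$, which remains an obstacle to using the algorithm in practice.

\appendix

\section{Proofs}
\label{app:proofs}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.

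\subsection{Proof from Section~\ref{sec:main}}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\cW$ consist of the matrices with first row $w\in[-B,0]^d$ and second row
zero. For each standard basis vector $e_i$, present the input $Re_i$ in $r=n/d$
rounds, always with label $(L,0)$. Since $\mu=0$ and all the label weight is on
one class, \eqref{eq:one} holds with equality. Thus $\E_{P_1}[M_n]=1$. Using
$1+e^{-a}\ge2e^{-a/2}$,
\[
\frac{M_n(W)}{M_n(0)}
=\prod_{i=1}^d\Big(\frac{2}{1+e^{-Rw_i}}\Big)^{r}
\le\prod_{i=1}^de^{rRw_i/2}.
\]
Under $P_1$ the coordinates $w_i$ are independent and uniform on $[-B,0]$, so
each factor on the right has mean at most $2/(BRr)$. It follows that
$1\le M_n(0)\,(2/(BRr))^d$. By \eqref{eq:logM},
\[
\mathrm{Reg}_n\ge L\log M_n(0)\ge Ld\log\frac{BRn}{2d}. \qedhere
\]
\end{proof}

\subsection{Proof from Section~\ref{sec:sampling}}
\label{app:sampling}

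\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
We use the inequality of \citet{hoeffding1963}: an average of $m$ independent
$[0,1]$-valued random variables falls more than $\tau$ below its mean with
probability at most $e^{-2m\tau^2}$.

Fix $t$ and $k$, and condition on the past and on $x_t$. Let
$q=\E_{W\sim P_t}[\sm(Wx_t)_k]$, and let $\hat q$ be the sample average that
replaces it. Since $\sm(Wx_t)_k\in[0,1]$, the total variation assumption shows
that $\hat q$ has mean at least $q-\mu/(2K)$. Taking $\tau=\mu/(2K)$ gives
\[
\Pr\big[\hat q<q-\mu/K\big]\le e^{-m\mu^2/(2K^2)}\le\frac{\delta}{nK}.
\]
By a union bound, with probability at least $1-\delta$ we have
$\hat q+\mu/K\ge q$ for all $t$ and $k$. On this event,
\[
p_{t,k}=(1-\mu)\hat q+\mu/K\ge(1-\mu)(\hat q+\mu/K)\ge(1-\mu)q,
\]
which is \eqref{eq:dominate}. Each $p_t$ is still a probability vector with
entries at least $\mu/K$, so the proof of Theorem~\ref{thm:main} applies to the
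realized sequence.
\end{proof}

\end{document}
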